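# Marginal LiNGAM: Causal orders from a subset of variables under arbitrary confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GroupLiNGAM approach to large graphs orders small subsets of variables and takes these orders to hold in the full model. In this paper, we ask what an exact fit on a subset implies when the remaining variables may be arbitrarily dependent. The answer is decided by the tails of the noise. If an independent residual has all exponential moments, none of its regressors with a non-zero coefficient comes later than the response, even in a nonlinear model and without faithfulness. With Laplace or Student noise, in contrast, every LiNGAM is the margin of GroupLiNGAM models with any order and any total effects. For a class of noises that includes all log-concave densities, we determine exactly which orders and total effects are possible. In particular, the fitted effects are guaranteed if and only if at most one noise has an exponential or heavier tail.

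## 1. Introduction

The linear non-Gaussian acyclic model (LiNGAM) is identifiable from observational data [14]. Kawahara, Bollen, Shimizu and Washio [6] extended it to ordered blocks of variables, whose external influences may be dependent within a block. Their search takes exponential time, so for large graphs they order small subsets and combine the results. This relies on their Proposition 6, which states that an order found on a subset holds in the full model.

Many methods use an independent regression residual as a certificate of causal order in the presence of hidden variables. The known guarantees are of two kinds. The first assumes that all variables are linear in independent scalar sources [1, 4, 13, 15]. One can then use the Darmois–Skitovich theorem: a source that enters two independent linear forms is Gaussian [5]. Recent work on block orders in cyclic models also assumes independent errors [9, 11]. The second kind permits general confounding but assumes genericity. Wang and Drton [17] require generic coefficients and error moments. Tramontano, Drton and Etesami [16, Assumption 1] assume a Darmois–Skitovich property for the dependent errors, and show that it is generic in two classes of submodels.

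However, both kinds of assumption concern variables that are not observed. A block of a GroupLiNGAM model need not be a mixture of scalar sources, and it need not be generic. We therefore ask: *if the observed variables follow a LiNGAM exactly, which orders and effects can they have in a larger GroupLiNGAM model?*

In this paper, we answer this question by a condition on the observed distribution alone. We show that Proposition 6 of [6] is false as stated, and prove a corrected version under a tail condition (Theorem 4 and Corollary 5). We then describe all possible orders and total effects by a cone that records which tails are heavy (Theorem 11). The guarantees need no smoothness, faithfulness or genericity. Their converses need a mild regularity of the heavy tails.

The closest result on reversed directions concerns two variables without confounding. Zhang and Hyvärinen [18] list special smooth densities for which a linear model also has a nonlinear additive noise model in the opposite direction (see also [12]). With hidden variables, we find that reversal depends only on the type of the tails. Our main lemma uses tools from the decomposition theory of distributions [8]. The idea of bounding cumulants through a zero-free region appears in [2, 10], and the removal of Poisson factors is familiar from quasi-infinitely divisible laws [7].

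Sect. 2 introduces the model and a counterexample. Sect. 3 proves the guarantees, and Sect. 4 gives the exact characterization. Sect. 5 contains examples, and Sect. 6 concludes.

## 2. GroupLiNGAM model with unobserved variables

Let $K(1),\dots,K(m)$ be an ordered partition of a finite set $V$, and let $l(i)$ be the index of the block containing $i$. All variables have finite variance and are centered. Constants count as Gaussian. We consider the *block additive model*

$$x_{K(l)}=g_l\big(x_{K(1)},\dots,x_{K(l-1)}\big)+e_{K(l)},\qquad l=1,\dots,m, \tag{1}$$

where the $g_l$ are measurable and the vectors $e_{K(l)}$ are mutually independent. Dependence inside a block is arbitrary. Non-Gaussianity is assumed in the following form:

**(N)** No non-trivial linear combination of the entries of any $e_{K(l)}$ is Gaussian.

If the $g_l$ are linear, (1) is a *GroupLiNGAM model*

$$x=Bx+e=Ae,\qquad A=(a_{ij})=(I-B)^{-1}. \tag{2}$$

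The coefficients inside a block that are allowed in [6] can be removed by solving the equations of that block. This changes neither the order nor (N). When $\{j\}$ is a block, $a_{ij}$ is the total effect of $x_j$ on $x_i$.

Condition (N) is the usual one for a block of size one, and is stronger than that of [6] for larger blocks. All models that we construct satisfy it. Our guarantees use it only for combinations of the influences of *observed* variables, so hidden confounders may also be Gaussian.

**Definition 1 (extension).** Let $y$ be a random vector indexed by $T$. An *extension* of $y$ is a model (1) on a set $V\supseteq T$ such that $x_T$ has the distribution of $y$. It *induces* the ordered partition of $T$ into the non-empty sets $T\cap K(l)$. It is *simple* if it is linear and each element of $T$ forms a block by itself.

Thus, in a simple extension, each observed variable has a non-Gaussian noise of its own, in addition to arbitrary additive confounding.

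**Definition 2 (tails).** The right tail of $Z$ is *light* if $\mathbb E e^{sZ}<\infty$ for all $s>0$, and *heavy* otherwise. The left tail of $Z$ is the right tail of $-Z$. Two variables have *opposite heavy tails* if the right tail of one and the left tail of the other are heavy.

Note that an exponential tail is heavy in this terminology.

As an illustration, let $Z_1,Z_2$ be independent standard exponential variables and, before centering, put

$$x_1=Z_1,\qquad x_2=Z_2-Z_1,\qquad x_3=\max(x_2,0). \tag{3}$$

The pair $(x_1,x_2)$ follows the LiNGAM $x_2=-x_1+Z_2$, whose unique order is $\{1\}<\{2\}$. On the other hand, $e_1=\min(Z_1,Z_2)$ is independent of $Z_2-Z_1$, by the lack of memory of the exponential law (cf. [3]). Since

$$x_1=-x_2+x_3+e_1,$$

the three variables follow a GroupLiNGAM model with the order $\{2,3\}<\{1\}$.

Condition (N) holds, because every non-trivial combination of $x_2$ and $x_3$ has an exponential tail. For the pairs $12$, $13$ and $23$, the covariances are $-1,-\frac14,1$ and the partial covariances are $-\frac23,\frac14,\frac34$. None vanishes, so the model is correlation-faithful. Hence (3) contradicts Proposition 6 of [6]: omitting $x_3$ reverses the order of $x_1$ and $x_2$.

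## 3. Validity of estimates from a subset

### 3.1. A Darmois–Skitovich lemma with a dependent remainder

We write $M_Z(z)=\mathbb E e^{zZ}$, and $\kappa_k(Z)$ for the $k$-th cumulant.

**Lemma 3.** *Let $X=U+R$ and $Y=U'+R$ be independent, where $R$ is independent of the pair $(U,U')$. Let $0<\alpha\le\infty$. Assume that one of $M_X,M_Y$ is finite on $[0,\alpha)$ and that one of them is finite on $(-\alpha,0]$. Then*

$$|\kappa_k(R)|\le \frac{k!}{2}\,\sigma^2\alpha^{2-k}\qquad(k\ge3), \tag{4}$$

*where $\sigma^2=\max(\operatorname{Var}X,\operatorname{Var}Y)$. If $M_X$ is finite on $(-\alpha,\alpha)$, one may take $\sigma^2=\operatorname{Var}Y$. If $\alpha=\infty$, then $R$ is Gaussian.*

**Proof.** First, assume that $M_X$ is finite on $[0,\alpha)$. Since $M_X=M_UM_R$, both $M_U$ and $M_R$ are finite there. For real $t$ and $0\le\operatorname{Re}z<\alpha$, the two independence assumptions give

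$$M_X(z)\,M_Y(\mathrm it)=\mathbb E\big[e^{zU+\mathrm itU'}\big]\,M_R(z+\mathrm it).$$

Suppose that $M_R(z_0)=0$ at a point of this strip. As $M_Y(\mathrm it)\neq0$ for small $t$, we get $M_X(z_0-\mathrm it)=0$ for all small $t$. The function $M_X$ is continuous on the strip and holomorphic in its interior. It therefore vanishes identically, by the identity theorem, preceded by Schwarz reflection if $\operatorname{Re}z_0=0$. This contradicts $M_X(0)=1$. Hence $M_R$ has no zero in the strip.

Next, for $0<s<\alpha$, reweight the probability by

$$\frac{e^{sX}}{M_X(s)}=\frac{e^{sU}}{M_U(s)}\cdot\frac{e^{sR}}{M_R(s)}.$$

The left side shows that the distribution of $Y$ is unchanged. The right side shows that $R$ remains independent of $U'$. Writing $\operatorname{Var}_s$ for the reweighted variance, we obtain

$$(\log M_R)''(s)=\operatorname{Var}_sR\le\operatorname{Var}_s(U'+R)=\operatorname{Var}Y .$$

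Since $\mathbb ER=0$, this gives $\log M_R(s)\le s^2\operatorname{Var}(Y)/2$ on $[0,\alpha)$.

The same argument applies after exchanging $X$ and $Y$, or after changing all signs. Consequently $M_R$ is holomorphic and zero-free for $|\operatorname{Re}z|<\alpha$. On the disc $|z|<\alpha$, its logarithm $h(z)=\sum_k\kappa_k(R)z^k/k!$ satisfies

$$\operatorname{Re}h(z)\le\log M_R(\operatorname{Re}z)\le\sigma^2(\operatorname{Re}z)^2/2 .$$

For $0<\rho<\alpha$, the function

$$\theta\mapsto \tfrac12\sigma^2\rho^2\cos^2\theta-\operatorname{Re}h(\rho e^{\mathrm i\theta})$$

is thus non-negative, and its mean is $\sigma^2\rho^2/4$. Its $k$-th Fourier coefficient for $k\ge3$ is $-\kappa_k(R)\rho^k/(2\,k!)$, whose modulus cannot exceed the mean. Letting $\rho\to\alpha$ proves (4). If $\alpha=\infty$, then $h$ has degree at most two, so $R$ is Gaussian. ∎

### 3.2. Orders and effects

**Theorem 4.** *Let $x$ follow (1), and let $S=K(1)\cup\dots\cup K(l)$. Let $L=c^\top x$ and $r=d^\top x$ be independent and without opposite heavy tails. If $c+d$ is supported on $S$, then so are $c$ and $d$.*

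**Proof.** Suppose that the last block $K$ with $c_K\ne0$ is not contained in $S$. Put $R=c_K^\top e_K$. Both $U=L-R$ and $U'=U-(L+r)$ are functions of the blocks before $K$, so $(U,U')$ is independent of $R$. Moreover,

$$L=U+R,\qquad -r=U'+R .$$

By the tail assumption, one of $L,-r$ has a light right tail and one of them has a light left tail. Lemma 3 shows that $R$ is Gaussian, contrary to (N). ∎

The algorithm of [6], run on a subset with exact independence tests, produces relations

$$x_i=\sum_{j\in J}c_jx_j+r,\qquad r\text{ independent of }x_J, \tag{5}$$

where $J$ consists of the blocks that it places before $i$.

**Corollary 5.** *Assume (1) and (5). Then $c_j\neq0$ implies $l(j)\le l(i)$, unless $\sum_jc_jx_j$ and $r$ have opposite heavy tails. In particular, the implication holds if both tails of $r$ are light, or if at least one tail of $x_i$ is light.*

**Proof.** Apply Theorem 4 with $l=l(i)$. For the last case, note that a light tail of a sum of independent variables is light for both summands. ∎

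This is the corrected form of Proposition 6 of [6]. The inequality is weak because adjacent blocks can always be merged. The restriction to $c_j\ne0$ is needed because independent variables can be reported in either order. The tail condition holds, for example, whenever the response is bounded below.

The next result bounds the confounding bias by the tail scale $1/\alpha$ of the residual. The variance of the residual does not enter.

**Proposition 6.** *Assume (2) and (5), and let $j\in J$ form a block by itself. Let $\tau=a_{ij}-\sum_{q\in J}c_qa_{qj}$. If $M_r$ is finite on $(-\alpha,\alpha)$, then*

$$|\tau|^{k-2}\,|\kappa_k(e_j)|\le\frac{k!}{2}\,\operatorname{Var}(x_j)\,\alpha^{2-k}\qquad(k\ge3).$$

*If both tails of $r$ are light, or both tails of $x_j$ are light, then $\tau=0$.*

**Proof.** The coefficient of $e_j$ is $\tau$ in $r$ and $1$ in $x_j$. Apply Lemma 3 to $X=r$, $Y=\tau x_j$ and $R=\tau e_j$. ∎

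For $J=\{j\}$, the number $\tau$ is the total effect minus the regression coefficient. When $\kappa_3(e_j)\neq0$, the case $k=3$ reads

$$|a_{ij}-c_j|\le\frac{3\operatorname{Var}(x_j)}{\alpha\,|\kappa_3(e_j)|}.$$

In (3) with $x_2$ divided by $\alpha$, the two sides are $1/\alpha$ and $12/\alpha$. The bound is therefore sharp up to a constant factor.

## 4. All models behind an observed LiNGAM

In this section, the observed vector follows a LiNGAM on $T$:

$$y=\tilde By+\varepsilon,\qquad W=I-\tilde B,\qquad \tilde A=(\tilde a_{ij})=W^{-1}. \tag{6}$$

Here $\tilde B$ is acyclic, and the $\varepsilon_i$ are independent and non-Gaussian. We denote by $H$ the set of $i$ such that $\varepsilon_i$ has a heavy tail, by $\delta_i$ the $i$-th unit vector, and by $\mathbb R^F$ the span of the $\delta_i$ with $i\in F$.

### 4.1. Admissible directions

**Definition 7 (admissibility).** Let $\mathcal C$ be the cone of all $v\in\mathbb R^T$ such that $v_i\le0$ whenever the right tail of $\varepsilon_i$ is light, and $v_i\ge0$ whenever its left tail is light. A vector is *admissible* if it lies in $\mathcal C\cup(-\mathcal C)$ or is a multiple of some $\delta_i$. A subspace is *admissible* if it is spanned by admissible vectors.

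**Definition 8 (regularity).** A heavy right tail of $Z$ is *regular* if there is a constant $C$ such that
$$\mathbb P(Z+s\in\cdot)\le C\,\mathbb P(Z\in\cdot)\qquad(0\le s\le1).$$
Left tails are treated through $-Z$. A variable is *regular* if all its heavy tails are regular.

Every log-concave density $e^{-\phi}$ is regular. Indeed, if its right tail is heavy, then its support is unbounded to the right and the slope of $\phi$ is bounded above. The Student, Pareto and log-normal laws are also regular, as is every law with two light tails.

We need two lemmas. The first turns the conclusions of Sect. 3 into admissibility. The second constructs the hidden variables.

**Lemma 9.** *Let $E\subseteq\mathbb R^T$ be a subspace with the following property:*

$(*)$ *If $u\perp E$, and $u_i\varepsilon_i$ and $\sum_{k\ne i}u_k\varepsilon_k$ do not have opposite heavy tails, then $u_i\delta_i\perp E$.*

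*Then $E$ is admissible.*

**Proof.** For $i\notin H$, property $(*)$ says that $E^\perp$ is invariant under the orthogonal projection onto $\delta_i$. The same is then true of $E$. Hence $E$ is spanned by $E'=E\cap\mathbb R^H$ and some of the $\delta_i$ with $i\notin H$. It remains to show that $E'\cap\mathcal C$ spans $E'$.

By changing signs of coordinates, we may assume that every $\varepsilon_i$ with exactly one heavy tail has it on the right. Let $P$ be the set of such $i$ for which $\delta_i\not\perp E$. A vector of $E'$ lies in $\mathcal C$ if and only if it is non-negative on $P$.

Gordan's theorem of the alternative states that either some $v\in E$ is strictly positive on $P$, or some non-zero $u\ge0$ supported on $P$ is orthogonal to $E$. In the second case, choose $i$ with $u_i>0$. Both variables in $(*)$ have light left tails, so $\delta_i\perp E$. This contradicts $i\in P$.

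Thus the first case holds, and we may take $v\in E'$. For any $v'\in E'$ and large $t$, both $v$ and $v'+tv$ lie in $E'\cap\mathcal C$. Hence $v'$ is in its span. ∎

**Lemma 10.** *Assume that the $\varepsilon_i$ are regular, and let $(v_j)_{j\in T}$ be a basis of admissible vectors. Then $\varepsilon$ has the distribution of*

$$z+\sum_{j\in T}R_jv_j ,$$

*where $z$ and the $R_j$ are mutually independent, each $R_j$ is non-Gaussian, $z$ takes values in $\mathbb R^H$, and no non-trivial linear combination of the entries of $z_H$ is Gaussian.*

**Proof.** We have $\mathcal C\subseteq\mathbb R^H$. So, for each $i\notin H$, exactly one $v_j$ is a multiple of $\delta_i$, and for this vector we put $R_jv_j=\varepsilon_i\delta_i$. This finishes the proof if $H$ is empty. Otherwise, the remaining $n=|H|$ vectors lie in $\mathcal C\cup(-\mathcal C)$. After rescaling, they lie in $\mathcal C$ and have entries of modulus at most one.

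Let $\mu$ be the distribution of $\varepsilon_H$. Let $N$ be the sum of the $n$ operators that translate a measure by these vectors. Each coordinate is translated only towards a heavy tail. Regularity and independence therefore give $N\mu\le C\mu$ for some $C$, and hence $N^k\mu\le C^k\mu$ for all $k$. Choose $\lambda>0$ with $e^{\lambda C}=3/2$, and define

$$\nu=e^{\lambda n}\sum_{k\ge0}\frac{(-\lambda)^k}{k!}N^k\mu .$$

The terms with $k\ge1$ are together bounded in absolute value by $\mu/2$, so

$$\tfrac12e^{\lambda n}\mu\le\nu\le\tfrac32e^{\lambda n}\mu . \tag{7}$$

Since $N^k\mu$ has mass $n^k$, the mass of $\nu$ is one. Thus $\nu$ is a probability distribution with finite variance, and

$$\mu=e^{-\lambda n}e^{\lambda N}\nu .$$

The operator $e^{-\lambda n}e^{\lambda N}$ is convolution with the distribution of $\sum R_jv_j$, where the sum is over our $n$ vectors and the $R_j$ are independent Poisson variables of mean $\lambda$. Take $z_H\sim\nu$, and center all variables.

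Finally, for $u\neq0$, the variable $u^\top\varepsilon_H$ has a heavy tail. By (7), so does $u^\top z_H$, which is therefore not Gaussian. ∎

### 4.2. Characterization of orders and effects

**Theorem 11.** *Let $y$ follow (6) with regular noises.*

*(a) For an ordered partition $T(1),\dots,T(q)$ of $T$, the following are equivalent:*

1. *It is induced by some extension of $y$, possibly nonlinear.*
2. *It is induced by a GroupLiNGAM extension whose hidden variables form a first block of size $|H|$.*
3. *The subspace $W\,\mathbb R^{T(l)\cup\dots\cup T(q)}$ is admissible for every $l$.*

*(b) Let $G$ be unit lower triangular in some order of $T$. Then $G$ is the matrix $A_{T,T}$ of total effects in a simple extension of $y$ if and only if every column of $WG$ is admissible.*

*In both parts, admissibility is necessary even without regularity.*

**Proof.** First, we show necessity. Given an extension, we identify $y$ with $x_T$, so that $\varepsilon=Wx_T$.

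For (a), let $F=T(l)\cup\dots\cup T(q)$ and $E=W\mathbb R^F$. A vector $u$ is orthogonal to $E$ exactly when the linear form $u^\top\varepsilon=u^\top Wx_T$ has zero coefficients on $F$. Theorem 4, applied to $L=u_i\varepsilon_i$ and $r=\sum_{k\ne i}u_k\varepsilon_k$, therefore gives $(*)$. By Lemma 9, $E$ is admissible. This proves that 1 implies 3.

For (b), let $v$ be column $j$ of $WG$. Then $\varepsilon-e_jv$ is independent of $e_j$. If $u\perp v$, the independent variables

$$X=u_i\varepsilon_i,\qquad Y=-\sum_{k\ne i}u_k\varepsilon_k$$

contain $e_j$ through the same term $R=u_iv_ie_j$. Under the tail condition in $(*)$, Lemma 3 shows that $R$ is Gaussian, so $u_iv_i=0$. Thus the line $\mathbb Rv$ satisfies $(*)$, and $v$ is admissible by Lemma 9.

Next, we show that 3 implies 2. Going from $l=q$ down to $l=1$, choose admissible vectors $v_j$, $j\in T(l)$, that extend the vectors already chosen to a basis of $W\mathbb R^{T(l)\cup\dots\cup T(q)}$. The matrix $G$ with columns $W^{-1}v_j$ is invertible and block lower triangular. By Lemma 10,

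$$x_T:=W^{-1}z+GR,\qquad R=(R_j)_{j\in T},$$

has the distribution of $y$. Let $D$ be the block diagonal part of $G$. Multiplying by $DG^{-1}$ gives

$$x_T=(I-DG^{-1})\,x_T+DG^{-1}W^{-1}z+DR. \tag{8}$$

The matrix $I-DG^{-1}$ is strictly block lower triangular. The blocks of $DR$ are independent of each other and of $z$. They satisfy (N) by Cramér's theorem, which states that a sum of independent variables is Gaussian only if every summand is [8]. Hence (8) defines a GroupLiNGAM model with the hidden first block $z_H$, followed by $T(1),\dots,T(q)$. This proves 2, which clearly implies 1.

For sufficiency in (b), use the same construction with blocks of size one and with the columns of $WG$ as the $v_j$. Then $D=I$ and $A_{T,T}=G$. ∎

Identifiability in independent component analysis allows at most one Gaussian source. Robustness to arbitrary confounding obeys a rule of the same form.

**Corollary 12.** *Let $y$ follow (6) with regular noises. The total effects equal $\tilde A$ in every simple extension if and only if at most one noise has a heavy tail. Otherwise, some total effect has an unbounded set of possible values. The "if" part does not need regularity.*

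**Proof.** Assume $|H|\le1$, and let $G=A_{T,T}$ in a simple extension. Every admissible vector is a multiple of a unit vector. Since $G$ is invertible, there is a permutation $\pi$ such that column $j$ of $G$ is a multiple of column $\pi(j)$ of $\tilde A$. As $G_{jj}=1$, we have $\tilde a_{j,\pi(j)}\neq0$, so $\pi(j)$ does not come after $j$ in a fixed causal order of (6). This holds for all $j$, so $\pi$ is the identity and $G=\tilde A$.

Conversely, let $i,k\in H$ with $i$ before $k$. The vector $\delta_i+t\delta_k$ is admissible for all $t$ of at least one sign. Theorem 11(b) applies to $G=\tilde A(I+t\delta_k\delta_i^\top)$, for which $G_{ki}=\tilde a_{ki}+t$. ∎

The possible orders have a graphical description when the two tails of each noise are of the same type, as they are for symmetric noises. We call a vertex $i$ *light* if $i\notin H$. We write $\operatorname{pa}(i)$ for its parents in (6), and $\operatorname{An}(i)$ for $i$ together with its ancestors.

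**Corollary 13.** *Let $y$ follow (6) with regular noises, each having no heavy tail or two. Assume that $\tilde a_{si}\ne0$ whenever $i\in\operatorname{An}(s)$. For $j\ne s$, the relation $l(j)\le l(s)$ holds in every extension if and only if there is a directed path from $j$ to $s$ whose first or second vertex is light.*

**Proof.** Here $\mathcal C=\mathbb R^H$. So a subspace $E$ is admissible if and only if, for each light $i$, either $\delta_i\in E$ or $\delta_i\perp E$. For $E=W\mathbb R^{T\setminus S}$, the first alternative means that $\tilde a_{ti}=0$ for all $t\in S$. The second means that $\{i\}\cup\operatorname{pa}(i)\subseteq S$. By Theorem 11, a set $S$ can therefore precede $T\setminus S$ in an extension if and only if

$$\{i\}\cup\operatorname{pa}(i)\subseteq S\quad\text{for every light } i\in\bigcup_{t\in S}\operatorname{An}(t). \tag{9}$$

Let $S_0$ consist of $s$ and of the sets $\{i\}\cup\operatorname{pa}(i)$ for all light $i\in\operatorname{An}(s)$. Every set that contains $s$ and satisfies (9) contains $S_0$. Also $S_0$ itself satisfies (9), since $S_0\subseteq\operatorname{An}(s)$. Hence $l(j)\le l(s)$ is forced exactly when $j\in S_0$, which is the path condition. ∎

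### 4.3. Computing the guaranteed orders

For regular noises with arbitrary tail types, the forced relations can be found without a search over subsets. Given $s\in T$, proceed as follows.

1. Set $F\leftarrow T\setminus\{s\}$.
2. Compute the span $E_0$ of the admissible vectors in $E=W\mathbb R^F$.
3. Remove from $F$ every $j$ with $W\delta_j\notin E_0$. If anything was removed, return to Step 2.

The space $E_0$ is spanned by the unit vectors in $E$ and the polyhedral cone $E\cap\mathcal C$, so Step 2 reduces to linear programming. There are at most $|T|$ rounds.

If $F'\subseteq F$ and $W\mathbb R^{F'}$ is admissible, then $W\mathbb R^{F'}\subseteq E_0$, and no element of $F'$ is removed. At termination, $E=E_0$ is admissible. The output is thus the largest set that avoids $s$ and has an admissible subspace. By Theorem 11, it consists exactly of those $j$ for which $l(j)>l(s)$ in some extension.

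## 5. Examples

First, consider $y_2=by_1+\varepsilon_2$ with $b\ne0$ and regular noises. By Theorem 11, a total effect $b'$ of $y_1$ on $y_2$ is possible in a simple extension exactly when $(1,b'-b)$ is admissible. The reverse order is possible exactly when $(1,-b)$ is admissible.

| Heavy tails of $\varepsilon_1$ and $\varepsilon_2$ | Possible effects | Reverse order |
|---|---|---|
| One of the noises has none | $\{b\}$ | impossible |
| One each, on the same side | $[b,\infty)$ | possible iff $b<0$ |
| One each, on different sides | $(-\infty,b]$ | possible iff $b>0$ |
| At least three in total | $\mathbb R$ | possible |

Reversal is possible precisely when $by_1$ and $\varepsilon_2$ have opposite heavy tails. So the exception in Corollary 5 occurs for *every* regular pair to which it applies. Example (3) belongs to the second row, where the regression coefficient is a sharp lower bound on the causal effect.

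Next, consider the chain $1\to2\to3$, with $\varepsilon_2$ uniform and $\varepsilon_1,\varepsilon_3$ Laplace. Corollary 13 gives $l(1)\le l(2)\le l(3)$ in every extension. Nevertheless, the total effect of $y_1$ on $y_3$ can be any real number, because every $\delta_1+t\delta_3$ is admissible.

Finally, if all noises of a LiNGAM are Laplace, logistic or Student, then $\mathcal C=\mathbb R^T$. Every order and every acyclic matrix of total effects is then possible. The simulations of [6] use noises $\operatorname{sign}(z)|z|^q$, with $z$ Gaussian and $q\le2$. These have light tails except at the endpoint $q=2$, so they fall under Corollary 5.

## 6. Conclusions

We determined what an exact LiNGAM on a subset of variables implies about a larger model with arbitrarily dependent hidden variables. Non-Gaussianity alone guarantees neither the order nor the effects. Tails lighter than exponential guarantee both. For regular noises, the cone of heavy tails describes the remaining ambiguity completely, and nonlinear mechanisms add no further orders.

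The extensions built in Lemma 10 are tuned to the observed distribution, so they do not conflict with the generic results of [16, 17]. They show when a genericity assumption excludes models that the data cannot exclude.

All our results concern population distributions. It would be useful to have a version of Lemma 3 for approximately independent variables, which could guide the choice of the independence threshold in [6]. The exact characterization also remains open for irregular heavy tails, such as those of lattice distributions, and for observed blocks of size greater than one. The guarantees of Sect. 3 hold in both cases.
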